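# The Optimal Robustness Rate of Nonlinear ICA with Almost Isometric Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchholz and Schölkopf bound the error of nonlinear Independent Component Analysis (ICA) by a multiple of $\Theta_p^2$, where $\Theta_p$ is an $L^p$ average of the distance of the mixing function from a local isometry. Their theorem requires small $\Theta_p$ and a non-degenerate contrast function, and its dependence on the number $d$ of sources is not quantified. We determine the best possible guarantee for undercomplete mixing. If $\Theta_2\le\varepsilon$, the minimax value of one minus the mean correlation coefficient is

$$\min\Big\{1,\ \frac{\varepsilon^2}{d}+\frac{\varepsilon^2}{\sqrt{d\,\log(\mathrm e+\sqrt d/\varepsilon^2)}}\Big\}$$

for all $d\ge2$ and $\varepsilon>0$, up to constants that depend only on bounds for the marginal densities. No contrast function and no pointwise bound on the Jacobian is needed. The exponent $2$ is critical: for $p<2$ the error stays of order one however small $\Theta_p$ is, which corrects the earlier theorem in that range. In fixed dimension, we also show that rectangular support can replace independence.

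## 1 Introduction

A learned representation is most useful when its coordinates are the factors that generated the data. Identifiability theory asks when the data distribution determines these factors. It does for linear mixtures of independent non-Gaussian sources (Comon, 1994), and it does not for general nonlinear mixtures (Hyvärinen & Pajunen, 1999). Identifiability returns if the mixing function is a local isometry (Horan et al., 2021). Real mixing functions are at best close to this class, so one needs to know how fast the guarantee degrades.

The closest earlier work is Buchholz & Schölkopf (2024), cited below as [BS]. They introduced the averaged distortion $\Theta_p$ and combined the rigidity estimate of Friesecke et al. (2002) with a perturbation analysis of linear ICA. Nelson et al. (2026) make the stronger assumption that the decoder is locally $(1+\delta)$-bi-Lipschitz everywhere. They obtain a uniform error of order $\sqrt\delta$ with a dimension-dependent constant. For exactly linear mixing, Laplante et al. (2026) and Jha et al. (2026) replace the usual contrasts by a Wasserstein distance.

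Here we ask how much averaged distortion any method can tolerate. Our contributions are the following.

1. We prove a rigidity estimate, sharp in the dimension, for maps that transport one product measure to another.
2. We show that the least distorted ICA model recovers the sources, and that its error is minimax optimal for $p=2$ at every distortion level. In particular, the worst-case error tends to zero if and only if $\Theta_2^2=o(\sqrt d)$.
3. We show that recovery is impossible for $p<2$, and we determine the rate for $p\ge4$ and $\Theta_p\le1$.
4. In fixed dimension, we extend the guarantee to dependent sources with rectangular support.

Section 2 fixes the model and Section 3 states the question. Section 4 contains the rigidity estimate, Section 5 the main results, and Section 6 open problems. All proofs are in the appendices. Unless stated otherwise, $c,C>0$ depend only on the number $B$ in Assumption 2.1, and $\asymp$ means equality up to such constants.

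## 2 Setting

The sources $S\sim\mathbb P$ take values in $\mathbb R^d$, $d\ge2$. We use the source class of the main theorem of [BS], with the density bounds imposed on each marginal.

**Assumption 2.1.** The coordinates $S_j$ are independent and centered. Each has a density $\rho_j$ that satisfies $B^{-1}\le\rho_j\le B$ on an open interval and vanishes elsewhere.

The densities need not be continuous. Let $\Omega$ be the product of the intervals. A *model* is a pair $(f,\mathbb P)$, where $\mathbb P$ satisfies Assumption 2.1 and $f:\Omega\to\mathbb R^D$ is a $C^1$ embedding. The observation is $X=f(S)$.

As in [BS], the manifold $M=f(\Omega)$ and the law $f_*\mathbb P$ are known. Two models are *equivalent* if they share both. In that case $u=\tilde f^{-1}\circ f$ is a $C^1$ diffeomorphism with $u_*\mathbb P=\tilde{\mathbb P}$.

An *estimator* assigns to $(M,f_*\mathbb P)$ a function $\hat S$ of $X$ whose $d$ coordinates have finite positive variance. We evaluate it by the mean correlation coefficient

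$$\mathrm{MCC}(\hat S,S)=\max_{\pi}\frac1d\sum_i|\operatorname{corr}(\hat S_i,S_{\pi(i)})|,$$

where $\pi$ ranges over permutations.

## 3 Robustness as a minimax Problem

Let $\sigma_1,\dots,\sigma_d$ be the singular values of $Df(s)$, and put

$$\theta_f(s)^2=\sum_i\big[(\sigma_i-1)^2+(\sigma_i^{-1}-1)^2\big],\qquad \Theta_p(f)=\big(\mathbb E\,\theta_f(S)^p\big)^{1/p}.$$

For uniform sources on the unit cube, this is the distortion of [BS], exactly if $p=2$ and within a factor $\sqrt2$ otherwise. In general they integrate against Lebesgue measure, which changes it by a factor controlled by the joint density.

The main result of [BS] (Theorem 5.11) asserts that $\mathrm{MCC}(\hat S,S)\ge1-C_3\Theta_p^2(f)$ for sufficiently small $\Theta_p(f)$. Here $p=dq/(d+q)$, where $q\ge3$ depends on a contrast function that must be non-degenerate for every source. The constant $C_3$ depends on $d$. Moreover, $\hat S$ is built from those local extrema of the contrast that lie near the unknown truth.

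To ask for the best possible statement, define

$$\mathcal R_p(\varepsilon)=\inf_{\hat S}\ \sup_{(f,\mathbb P):\,\Theta_p(f)\le\varepsilon}\big(1-\mathrm{MCC}(\hat S,S)\big)$$

and

$$r_d(\varepsilon)=\frac{\varepsilon^2}{d}+\frac{\varepsilon^2}{\sqrt{d\,\log(\mathrm e+\sqrt d/\varepsilon^2)}},\qquad r_d(0)=0.$$

The function $r_d$ is continuous and increasing. It satisfies $r_d(3\varepsilon)\le Cr_d(\varepsilon)$ and $r_d(\varepsilon)\le2\varepsilon^2/\sqrt d$.

**Theorem 3.1 (informal).** *For undercomplete mixing, the best achievable error is of order $\min\{1,r_d(\Theta_2)\}$. A small value of $\Theta_p$ with $p<2$ does not imply a small error.*

The precise statement is Theorem 5.2. The first term of $r_d$ comes from smooth deformations of the sources. The second comes from deformations that an average hardly detects. One can flip the signs of about $d/2$ sources on a set of probability $t$, and confine all distortion to a thin layer around that set. This causes an error of order $t$, while $\Theta_2^2$ is of order $\sqrt d$ times the perimeter. The smallest perimeter is of order $t\sqrt{\log(1/t)}$, which explains the logarithm.

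## 4 Rigidity of almost isometric Transport Maps

For an invertible matrix $J$ with singular values $\sigma_k$, define

$$W(J)=\sum_k(\sigma_k+\sigma_k^{-1}-2).$$

This energy is quadratic near the orthogonal group but grows only linearly. The next lemma shows that it captures what $\Theta_2$ says about the map between two models.

**Lemma 4.1.**

*(a) Equivalent models satisfy $W(Du)\le\theta_f^2+\theta_{\tilde f}^2\circ u$.*

*(b) Let $D>d$, and let $\mathbb P,\tilde{\mathbb P}$ satisfy Assumption 2.1. Let $u:\Omega\to\tilde\Omega$ be a smooth bi-Lipschitz diffeomorphism with $u_*\mathbb P=\tilde{\mathbb P}$. Then $u=\tilde f^{-1}\circ f$ for equivalent models with $\theta_f^2=\theta_{\tilde f}^2\circ u\le W(Du)$.*

**Theorem 4.2.** *Let $\mathbb P,\tilde{\mathbb P}$ satisfy Assumption 2.1, and let $u:\Omega\to\tilde\Omega$ be a $C^1$ diffeomorphism with $u_*\mathbb P=\tilde{\mathbb P}$. Suppose $\varepsilon^2=\mathbb E\,W(Du(S))<\infty$. Then there is a signed permutation matrix $\Pi$ with*

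$$\mathbb E|u(S)-\Pi S|^2\le C\min\big\{d\,r_d(\varepsilon),\ \varepsilon^2+\mathbb E\,W(Du(S))^2\big\}.$$

Both results are proved in Appendix C. We apply a weighted Poincaré inequality, for which linear functions are extremal, to both $u$ and $u^{-1}$. When the two inequalities are added, the terms of first order in the distortion cancel. Since $Du$ is merely integrable, the argument is carried out in dual form, with bounded test fields.

The weight is the Stein kernel, and the inequality is classical (Cacoullos, 1982). For its derivation from Hoeffding's covariance identity, see Saumard (2019) and Ernst et al. (2020). Courtade et al. (2019) relate Stein kernels to the stability of Poincaré inequalities. Klindt et al. (2026) use a spectral gap above the linear functions to prove approximate identifiability in self-supervised learning.

## 5 Optimal approximate Identifiability

Fix $p\ge2$. Among all models that generate the data, choose one whose distortion $\Theta_p$ is at most twice the infimum, and let $\hat S$ be its source vector. If the infimum is zero, we take a limit along a minimizing sequence (Appendix D). This estimator uses only $M$, $f_*\mathbb P$, $p$ and $B$.

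**Theorem 5.1.** *Let $D\ge d$ and $p\ge2$. For every model with $\Theta_p(f)<\infty$, there is a signed permutation matrix $\Pi$ with*

$$c\,\big(1-\mathrm{MCC}(\hat S,S)\big)\le\frac1d\,\mathbb E|\hat S-\Pi S|^2\le C\,r_d(\Theta_p(f)).$$

*In particular, $\mathrm{MCC}(\hat S,S)\ge1-C\Theta_p^2(f)/\sqrt d$. For $p\ge4$, the right-hand side of the display can be replaced by $C(\Theta_p^2(f)+\Theta_p^4(f))/d$.*

**Theorem 5.2.** *For all $D>d\ge2$ and $\varepsilon>0$:*

- *(a) $\mathcal R_2(\varepsilon)\asymp\min\{1,r_d(\varepsilon)\}$;*
- *(b) $\mathcal R_p(\varepsilon)\asymp1$ if $1\le p<2$;*
- *(c) $\mathcal R_p(\varepsilon)\asymp\varepsilon^2/d$ if $p\ge4$ and $\varepsilon\le1$.*

*The lower bounds hold even if the sources are known to be uniform on the unit cube.*

The upper bounds are proved in Appendix D and the lower bounds in Appendix E. The results compare with [BS] as follows.

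- Their exponent satisfies $p\ge2$ whenever $d\ge6$. For $p\ge2$, Theorem 5.1 gives their inequality with a constant that decreases in $d$. It needs no smallness condition, no contrast, and no knowledge of the correct extrema.
- For $D>d$ and $p<2$, the example behind part (b) contradicts their Theorems 4.1 and 5.11. Those proofs use Lemma C.3 of [BS], which bounds the distance of a product from $\mathrm{SO}(d)$ by $3/2$ times the sum of the distances of its factors. This fails when both factors are $t\,\mathrm{Id}$ with $t>2$. The example does not concern the case $D=d$, $p<2$, which we do not treat.
- For the random functions in Appendix J of [BS], $Df(s)$ has independent $N(0,1/D)$ entries. With $G=Df^\top Df$ we have $\theta_f^2\le\operatorname{Tr}(G+G^{-1})-2d$, and the latter has mean $d(d+1)/(D-d-1)$. For such embeddings, $D\gg d^{3/2}$ therefore suffices for recovery.

Under linear mixing, rectangular support can replace independence (Ahuja et al., 2023; Roth et al., 2023). After their main theorem, Buchholz and Schölkopf state the expectation that this extends to perturbed maps. In Appendix F we prove such a result for almost isometric mixing.

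**Theorem 5.3.** *Replace Assumption 2.1, also in the definition of $\hat S$, by the following: $S$ is centered, takes values in an open box with side lengths in $[B^{-1},B]$, and has a joint density with values in $[B^{-1},B]$ there. Then for $p\ge2$,*

$$\mathrm{MCC}(\hat S,S)\ge1-C(d,B)\,\Theta_p^2(f).$$

## 6 Conclusion

Among the distortions $\Theta_p$, the mean square is the weakest that makes undercomplete ICA robust, and its optimal rate is governed by isoperimetry. Some cases remain open. For $2<p<4$, and for $p\ge4$ with large $\varepsilon$, our bounds do not match in general. We also do not know whether the second term of $r_d$ is needed when $D=d$. Finally, our estimator uses $B$ and the exact data distribution, and we give no efficient algorithm for it.

## References

- Ahuja, K., Mahajan, D., Wang, Y., Bengio, Y. Interventional causal representation learning. ICML, 2023.
- Borell, C. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.
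- [BS] Buchholz, S., Schölkopf, B. Robustness of nonlinear representation learning. ICML, 2024. arXiv:2503.15355.
- Cacoullos, T. On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.* 10, 1982.
- Comon, P. Independent component analysis, a new concept? *Signal Process.* 36, 1994.
- Courtade, T., Fathi, M., Pananjady, A. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.* 55, 2019.
- Ernst, M., Reinert, G., Swan, Y. First order covariance inequalities via Stein's method. *Bernoulli* 26, 2020.
- Friesecke, G., James, R., Müller, S. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* 55, 2002.
- Horan, D., Richardson, E., Weiss, Y. When is unsupervised disentanglement possible? NeurIPS, 2021.
- Hyvärinen, A., Pajunen, P. Nonlinear independent component analysis: existence and uniqueness results. *Neural Netw.* 12, 1999.
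- Ivanisvili, P., van Handel, R., Volberg, A. Rademacher type and Enflo type coincide. *Ann. of Math.* 192, 2020.
- Jha, A., Besserve, M., Buchholz, S. Linear independent component analysis via optimal transport. arXiv:2607.14081, 2026.
- Klindt, D., LeCun, Y., Balestriero, R. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- Kuiper, N. On $C^1$-isometric imbeddings I, II. *Indag. Math.* 17, 1955.
- Laplante, F., Ambroise, C., Humbert, P. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832, 2026.
- Nash, J. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.
- Nelson, W., Fumero, M., Karaletsos, T., Locatello, F. Statistical and structural identifiability in representation learning. ICLR, 2026. arXiv:2603.11970.
- Roth, K., Ibrahim, M., Akata, Z., Vincent, P., Bouchacourt, D. Disentanglement of correlated factors via Hausdorff factorized support. ICLR, 2023.
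- Saumard, A. Weighted Poincaré inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. *Bernoulli* 25, 2019.
- Sudakov, V., Tsirelson, B. Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.* 9, 1978.

# Supplementary Material

Appendix A fixes notation. Appendix B constructs the test fields, which Appendix C uses to prove the rigidity estimate. Appendices D and E prove the upper and lower bounds, and Appendix F treats dependent sources.

## A Notation

For matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, $|\cdot|_{\rm op}$ is the operator norm, and $|\cdot|_*$ is the nuclear norm. Thus $W(J)=|J|_*+|J^{-1}|_*-2d$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $L^2(\mathbb P)$, $L^1(\mathbb P)$ and $L^\infty(\mathbb P)$. The orthogonal projection in $L^2(\mathbb P)$ onto linear functions of $S$ is denoted by $\Lambda$.

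## B Auxiliary results on Stein kernels

First let $S$ be a single source, with density $\rho$ and distribution function $F$. Put $q=F(1-F)$. For bounded centered $\psi$, define

$$T\psi(x)=\frac1{\rho(x)}\int_x^\infty\psi\rho .$$

The integral vanishes at both ends of the interval. Hence

$$\mathbb E[\varphi\psi]=\mathbb E[\varphi'\,T\psi]\tag{1}$$

for bounded, locally Lipschitz $\varphi$ with integrable derivative. The *Stein kernel* is $\tau=T(\mathrm{id})$. It satisfies $\mathbb E\tau=\mathbb ES^2$.

**Lemma B.1.** *We have $q/(6B^2)\le\tau\le B^2q$, $\mathbb E\tau\ge c$ and $\operatorname{Var}\tau\ge c$. With $\gamma=1/(36B^4)$, every bounded centered $\psi$ satisfies*

$$\mathbb E[(T\psi)^2/\tau]\le(1-\gamma)\|\psi\|^2+\gamma\|\Lambda\psi\|^2\le\|\psi\|^2.$$

*Proof.* Let $k(x,y)=F(x\wedge y)(1-F(x\vee y))$. Hoeffding's covariance identity gives $\tau\rho(x)=\int k(x,y)\,dy$, and $\operatorname{Var}\varphi=\iint k(x,y)\varphi'(x)\varphi'(y)$ for Lipschitz $\varphi$.

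We have $q(x)q(y)\le k(x,y)\le q(x)$. The interval has length at most $B$, and $\int q\ge B^{-1}\int q\rho=1/(6B)$. Thus $q/(6B)\le\tau\rho\le Bq$. This gives the pointwise bounds and $\mathbb E\tau\ge1/(36B^2)$. Since $\tau\le B^2F$ and $F(S)$ is uniform, the event $\tau\le\mathbb E\tau/2$ has probability at least $c$. So $\operatorname{Var}\tau\ge c$.

Suppose $\Lambda\psi=0$, and let $\varphi'=T\psi/\tau$. This is bounded, because $|\rho T\psi|\le2q\|\psi\|_\infty$. By (1), $\mathbb E[\tau\varphi']=\mathbb E[S\psi]=0$. Using $k(x,y)\ge B^{-2}\tau\rho(x)\,\tau\rho(y)$, we obtain

$$\mathbb E[\tau\varphi'^2]-\operatorname{Var}\varphi=\frac12\iint k(x,y)(\varphi'(x)-\varphi'(y))^2\ge B^{-2}\,\mathbb E\tau\;\mathbb E[\tau\varphi'^2]\ge\gamma\,\mathbb E[\tau\varphi'^2].$$

Therefore $\mathbb E[\tau\varphi'^2]=\mathbb E[\varphi\psi]\le\|\psi\|\,((1-\gamma)\mathbb E[\tau\varphi'^2])^{1/2}$, which is the claim in this case.

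In general, write $\psi=aS+\psi_0$ with $\Lambda\psi_0=0$. Then $T\psi=a\tau+T\psi_0$ and $\mathbb E\,T\psi_0=0$, so $\mathbb E[(T\psi)^2/\tau]\le\|aS\|^2+(1-\gamma)\|\psi_0\|^2$. ∎

Now return to $d$ sources, and let $\tau(s)=\operatorname{diag}(\tau_j(s_j))$. A *test function* is a bounded, locally Lipschitz $v:\Omega\to\mathbb R^d$ with $Dv\in L^1(\mathbb P)$. A bounded matrix field $\Phi$ *represents* $w:\Omega\to\mathbb R^d$ if

$$\mathbb E[v\cdot w]=\mathbb E\langle Dv,\Phi\rangle\quad\text{for all test functions }v.$$

By (1), $A\tau$ represents $AS$ for every constant matrix $A$.

**Lemma B.2.** *Every bounded centered $w$ is represented by a field $\Phi$ with*

$$\|\Phi\tau^{-1/2}\|^2\le(1-\gamma)\|w\|^2+\gamma\|\Lambda w\|^2,\qquad\|\Phi\tau^{-1/2}\|_\infty\le C\|w\|_\infty.$$

*Proof.* Let $w=\sum_{I\ne\emptyset}w_I$ be the Hoeffding decomposition. Here $w_I$ depends only on $(s_j)_{j\in I}$ and has mean zero in each of these variables. Define the $j$-th column of $\Phi$ by

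$$\Phi_j=\sum_{I\ni j}|I|^{-1}T_jw_I,$$

where $T_j$ acts on $s_j$. By (1) and Fubini's theorem, $\Phi$ represents $w$.

For fixed $j$, the functions $\tau_j^{-1/2}T_jw_I$ are orthogonal, as one sees by integrating over a variable that lies in only one of two index sets. By Lemma B.1, a set with $|I|\ge2$ contributes at most $\|w_I\|^2/|I|\le(1-\gamma)\|w_I\|^2$ in total. A singleton contributes at most $(1-\gamma)\|w_I\|^2+\gamma\|\Lambda w_I\|^2$. Summing gives the first bound.

For the second bound we use a resampling formula in the spirit of Ivanisvili et al. (2020). Take a version of $w$ with $|w|\le\|w\|_\infty$ everywhere, and fix $s\in\Omega$ and $t\in(0,1)$. Form $Y$ by independently keeping each $s_j$ with probability $t$ and otherwise resampling it from $\rho_j$. Put

$$\xi_j=\mathbf 1\{j\text{ is resampled}\}\big(\mathbf 1\{Y_j>s_j\}-1+F_j(s_j)\big).$$

The $\xi_j$ are independent and centered, with variances $(1-t)q_j(s_j)$. The expectation $\mathbb E_t[\xi_jw_I(Y)]$ is zero for $j\notin I$, and equals $(1-t)t^{|I|-1}\rho_j(s_j)T_jw_I(s)$ for $j\in I$. Hence

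$$\Phi_j(s)=\frac1{\rho_j(s_j)}\int_0^1\mathbb E_t[\xi_jw(Y)]\,\frac{dt}{1-t}.$$

Bessel's inequality gives $\sum_j|\mathbb E_t[\xi_jw(Y)]|^2/q_j(s_j)\le(1-t)\|w\|_\infty^2$. Since $q_j\le C\rho_j^2\tau_j$ and $(1-t)^{-1/2}$ is integrable, the bound follows. ∎

The logarithm in $r_d$ comes from improving the supremum bound when $\|w\|$ is small. We use the Gaussian isoperimetric inequality (Borell, 1975; Sudakov & Tsirelson, 1978). Together with the coarea formula, it gives $\mathbb E\psi\le C\,\mathbb E|D\psi|/\sqrt{\log(1/m)}$ under the standard Gaussian measure, whenever $\psi\ge0$ is locally Lipschitz and is positive with probability at most $m\le1/2$.

The increasing map from $N(0,1)$ to $\rho_j$ has derivative at most $B\sqrt{q_j}\le C\sqrt{\tau_j}$, evaluated at the image point. Indeed, for $Z\sim N(0,1)$ the Gaussian density at $z$ equals $\operatorname{Cov}(Z,\mathbf 1\{Z>z\})\le\sqrt{q_j}$. Under $\mathbb P$ we therefore have

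$$\mathbb E\psi\le\frac{C\,\mathbb E|D\psi\,\tau^{1/2}|}{\sqrt{\log(1/m)}}\qquad\text{if }\psi\ge0,\ \ \mathbb P(\psi>0)\le m\le\tfrac12.\tag{2}$$

**Lemma B.3.** *There is $\lambda=\lambda(B)>1$ such that every centered $w$ with $|w|\le1$ and $\Lambda w=0$ is represented by a field $\Phi$ with*

$$\|\Phi\tau^{-1/2}\|^2\le\|w\|^2/\lambda,\qquad\|\Phi\|_\infty\le C/\sqrt L,\qquad L=\log(\mathrm e/\|w\|^2).$$

*Proof.* We may assume $w\ne0$. Let $K\ge1$ be a constant, chosen at the end. If $L$ is bounded by a constant, Lemma B.2 suffices. So we may assume that

$$\alpha:=L\|w\|^2/K^2\le \mathrm e^{-L/2}\le1/4.$$

Let $g=w\,\mathbf 1\{|w|>K/\sqrt L\}$. Then $\mathbb P(g\ne0)\le\alpha$.

*Step 1.* We claim that for every test function $v$ and every splitting $Dv\,\tau^{1/2}=a+b$,

$$|\mathbb E[(v-\mathbb Ev)\cdot g]|\le CL^{-1/2}\big(\|a\|_1+\sqrt\alpha\,\|b\|\big),\tag{3}$$

with $C$ independent of $K$.

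Put $\varphi=|v-\mathbb Ev|$, $m(r)=\mathbb P(\varphi\ge r)$ and $h(r)=\min\{1,\alpha/m(r)\}$. Choose $r_0\ge0$ with $\mathbb P(\varphi>r_0)\le\sqrt\alpha\le m(r_0)$, and let $\psi=\int_{r_0}^{\varphi\vee r_0}h$. The left-hand side of (3) is at most

$$\int_0^\infty\min\{\alpha,m(r)\}\,dr\le\alpha r_0+\mathbb E\psi.$$

By (2), $\mathbb E\psi\le CL^{-1/2}\,\mathbb E[h(\varphi)(|a|+|b|)]$. Since $\mathbb P(m(\varphi)\le x)\le x$, we have $\mathbb E\,h(\varphi)^2\le\int_0^1\min\{1,\alpha/x\}^2dx\le2\alpha$. Together with $h\le1$, this bounds $\mathbb E\psi$ as required.

If $r_0>0$, apply Lemma B.2 to the centered version of $\varphi^{-1}(v-\mathbb Ev)\mathbf 1\{\varphi\ge r_0\}$ and test with $v$. This gives $r_0m(r_0)\le C\|a\|_1+\sqrt{m(r_0)}\,\|b\|$. Hence $\alpha r_0\le C\alpha^{1/4}(\|a\|_1+\sqrt\alpha\,\|b\|)$. As $\alpha^{1/4}\le CL^{-1/2}$, (3) follows.

*Step 2.* By (3), the functional $Dv\,\tau^{1/2}\mapsto\mathbb E[v\cdot(g-\mathbb Eg)]$ is dominated by the seminorm $CL^{-1/2}\inf(\|a\|_1+\sqrt\alpha\,\|b\|)$ on $L^1$, where the infimum is over splittings. The Hahn–Banach theorem extends it to $L^1$ with the same bound. We obtain a field $H$ such that $H\tau^{1/2}$ represents $g-\mathbb Eg$, and

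$$\|H\|_\infty\le C/\sqrt L,\qquad\|H\|\le C\sqrt{\alpha/L}=C\|w\|/K.$$

Testing with linear functions shows that $\|\Lambda g\|\le\|H\|$.

The remainder $w'=w-g+\mathbb Eg$ is the centered version of $w-g$. Thus $\|w'\|\le\|w\|$, $|w'|\le2K/\sqrt L$ and $\Lambda w'=-\Lambda g$. Let $\Phi$ be the sum of $H\tau^{1/2}$ and the field that Lemma B.2 gives for $w'$. Then

$$\|\Phi\tau^{-1/2}\|\le\big(\sqrt{1-\gamma}+C/K\big)\|w\|,\qquad\|\Phi\|_\infty\le CK/\sqrt L.$$

It remains to choose $K$ so that the bracket is less than one. ∎

## C Proofs for the results on rigidity

**Proof of Lemma 4.1.** (a) Let $J=Du$, $G=Df^\top Df$ and $\tilde G=(D\tilde f^\top D\tilde f)\circ u$. Since $G=J^\top\tilde GJ$, we have $J=\tilde G^{-1/2}QG^{1/2}$ with $Q$ orthogonal. Hence $|J|_*\le\frac12\operatorname{Tr}(\tilde G^{-1}+G)$ and $|J^{-1}|_*\le\frac12\operatorname{Tr}(\tilde G+G^{-1})$. Add these and use

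$$\tfrac12(\sigma^2+\sigma^{-2}-2)=\tfrac12(\sigma-\sigma^{-1})^2\le(\sigma-1)^2+(\sigma^{-1}-1)^2.$$

(b) We use the theorem of Nash (1954) and Kuiper (1955). It states that a smooth Riemannian $d$-manifold has an isometric $C^1$ embedding into $\mathbb R^D$, $D>d$, if it has a strictly short smooth embedding there that does not meet its limit set.

Give $\Omega$ the metric $G=(Du^\top Du)^{1/2}$. It is bounded below, so $s\mapsto(\delta s,0)$ is such a short embedding for small $\delta$. We obtain $f$ with $Df^\top Df=G$, and we set $\tilde f=f\circ u^{-1}$. If $Du$ has singular values $\sigma_k$, then $Df$ has $\sigma_k^{1/2}$ and $D\tilde f\circ u$ has $\sigma_k^{-1/2}$. Finally,

$$(\sigma^{1/2}-1)^2+(\sigma^{-1/2}-1)^2\le(\sigma^{1/2}-\sigma^{-1/2})^2=\sigma+\sigma^{-1}-2,$$

because the two brackets on the left have opposite signs. ∎

**Proof of Theorem 4.2.** Write $U=u(S)$, $J=Du$ and $W=W(J)$. Since $\mathbb EW<\infty$, both $u$ and $u^{-1}$ are test functions. Fields with a tilde belong to $\tilde{\mathbb P}$ and are evaluated at $U$.

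*Step 1: a pointwise inequality.* Let $J=\sum_k\sigma_ka_kb_k^\top$ be a singular value decomposition, and let $O=\sum_ka_kb_k^\top$ be the orthogonal polar factor. For all matrices $Y,Y'$,

$$\langle J-O,Y\rangle+\langle J^{-\top}-O,Y'\rangle\le\sqrt W\,|Y-Y'|+W\max\{|Y|_{\rm op},|Y'|_{\rm op}\}.\tag{4}$$

To see this, put $y_k=a_k^\top Yb_k$, $y'_k=a_k^\top Y'b_k$ and $W_k=\sigma_k+\sigma_k^{-1}-2$. If $\sigma_k\ge1$, the $k$-th term on the left equals $(1-\sigma_k^{-1})(y_k-y'_k)+W_ky_k$, and $(1-\sigma_k^{-1})^2\le W_k$. The case $\sigma_k<1$ is symmetric. Summing and applying the Cauchy–Schwarz inequality gives (4).

*Step 2: linear regression in both directions.* Write

$$U=AS+w,\qquad S=\tilde AU+\tilde w,$$

with $w$ uncorrelated with $S$ and $\tilde w$ uncorrelated with $U$. The covariance matrices of $S$ and $U$ are diagonal with entries in $[c,C]$. Hence $|A|_{\rm op},|\tilde A|_{\rm op}\le C$ and $|w|,|\tilde w|\le C_0\sqrt d$. After rescaling, Lemma B.3 gives a field $\Phi$ that represents $w$, with

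$$\|\Phi\tau^{-1/2}\|^2\le\frac{\|w\|^2}\lambda,\qquad\|\Phi\|_\infty^2\le\frac{Cd}{\log(\mathrm eC_0^2d/\|w\|^2)}.\tag{5}$$

It also gives a field $\tilde\Phi$ that represents $\tilde w$ under $\tilde{\mathbb P}$, with the analogous bounds. Define

$$\begin{aligned}R^2&=\|w\|^2+\|\tilde w\|^2+\|(O-A)\tau\|^2+\|\tilde\tau(O-\tilde A^\top)\|^2,\\ Z&=\tilde\tau O-A\tau,\qquad N=\mathbb E\big[W(1+|\Phi|+|\tilde\Phi|)\big].\end{aligned}$$

These quantities are finite. Moreover, $N\ge\varepsilon^2$, $\|\Phi\|\le C\|w\|$, $\|\tilde\Phi\|\le C\|\tilde w\|$ and

$$\|A\tau-\tilde\tau\tilde A^\top\|\le R+\|Z\|.\tag{6}$$

The field $\Psi=A\tau+\lambda\Phi$ represents $AS+\lambda w$. Testing with $u$ gives

$$\mathbb E\langle J,\Psi\rangle=\|AS\|^2+\lambda\|w\|^2=\|U\|^2+(\lambda-1)\|w\|^2.$$

Since $\mathbb E\langle A,\Phi\rangle=\mathbb E[AS\cdot w]=0$, (5) shows that $\|\Psi\tau^{-1/2}\|^2$ is at most this same number. Also $\|O\tau^{1/2}\|^2=\|S\|^2$. Expanding the square yields

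$$\|(O\tau-\Psi)\tau^{-1/2}\|^2+(\lambda-1)\|w\|^2\le\|S\|^2-\|U\|^2+2\,\mathbb E\langle J-O,\Psi\rangle.$$

The same argument for $u^{-1}$, with $\tilde\Psi=\tilde A\tilde\tau+\lambda\tilde\Phi$, yields

$$\|(O^\top\tilde\tau-\tilde\Psi)\tilde\tau^{-1/2}\|^2+(\lambda-1)\|\tilde w\|^2\le\|U\|^2-\|S\|^2+2\,\mathbb E\langle J^{-\top}-O,\tilde\Psi^\top\rangle.$$

Add the two inequalities. As $\tau$ and $\tilde\tau$ have bounded entries, the left-hand sides sum to at least $cR^2$. By (6), $\|\Psi-\tilde\Psi^\top\|\le C(R+\|Z\|)$. So (4) gives

$$R^2\le C\varepsilon(R+\|Z\|)+CN.\tag{7}$$

*Step 3: comparing the two Stein kernels.* Let $V$ and $\tilde V$ be coordinatewise Lipschitz maps with $DV=\tau$ and $D\tilde V=\tilde\tau$. Put $v=\tilde V\circ u-AV$. Because $u$ and $u^{-1}$ preserve null sets, the chain rule applies almost everywhere:

$$Dv=\tilde\tau J-A\tau,\qquad D(v\circ u^{-1})=Dv\,J^{-1}=\tilde\tau-A\tau J^{-1}.$$

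Thus $v$ and $v\circ u^{-1}$ are test functions. The vector $U$ is represented by $\tilde\tau$ under $\tilde{\mathbb P}$, and by $A\tau+\Phi$ under $\mathbb P$. Computing $\mathbb E[v\cdot U]$ in both ways gives

$$\mathbb E\langle\tilde\tau J-A\tau,\ \tilde\tau J^{-\top}-A\tau-\Phi\rangle=0.$$

The only term that contains both $J$ and $J^{-\top}$ is $\langle\tilde\tau J,\tilde\tau J^{-\top}\rangle=\operatorname{Tr}\tilde\tau^2=|\tilde\tau O|^2$. Subtracting the identity from $\mathbb E\langle Z,Z-\Phi\rangle$ and applying (4), we get

$$\mathbb E\langle Z,Z-\Phi\rangle=\mathbb E\big[\langle J-O,\tilde\tau(A\tau+\Phi)\rangle+\langle J^{-\top}-O,\tilde\tau A\tau\rangle\big]\le C\varepsilon\|\Phi\|+CN.$$

Hence $\|Z\|^2\le C(R^2+N)$. Inserting this into (7) and using $\varepsilon^2\le N$ gives

$$R^2+\|Z\|^2\le CN.\tag{8}$$

*Step 4: the permutation.* Let $\kappa_{ij}=\operatorname{corr}(\tilde\tau_i(U_i),\tau_j(S_j))$. The $S_j$ are independent, and so are the $U_i$. By Bessel's inequality, every row sum and every column sum of $(\kappa_{ij}^2)$ is at most one. The pairs with $\kappa_{ij}^2>1/2$ therefore form a partial matching. Extend it to a permutation $\pi$.

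For $j\ne\pi(i)$, Lemma B.1 gives

$$\mathbb E(A_{ij}\tau_j-\tilde A_{ji}\tilde\tau_i)^2\ge A_{ij}^2(1-\kappa_{ij}^2)\operatorname{Var}\tau_j\ge cA_{ij}^2.$$

By (6) and (8), $\sum_i\sum_{j\ne\pi(i)}A_{ij}^2\le CN$. The columns of $O$ are unit vectors, so also

$$c\sum_j(|Ae_j|-1)^2\le\|(O-A)\tau\|^2\le CN.$$

Let $\Pi_{i\pi(i)}\in\{\pm1\}$ have the sign of $A_{i\pi(i)}$, and let the other entries be zero. The last two bounds give $|A-\Pi|^2\le CN$. Hence

$$\|U-\Pi S\|^2=\|w\|^2+\|(A-\Pi)S\|^2\le CN.$$

*Step 5: bounding $N$.* If $\varepsilon=0$, then $N=0$. Otherwise, (5) first gives $N\le C\sqrt d\,\varepsilon^2$. By (8), $\|w\|^2+\|\tilde w\|^2\le C\sqrt d\,\varepsilon^2$. The logarithm in (5), which is at least one, is therefore at least $c\log(\mathrm e+\sqrt d/\varepsilon^2)$. The same holds for $\tilde w$. Using (5) again,

$$N\le C\varepsilon^2\bigg(1+\sqrt{\frac d{\log(\mathrm e+\sqrt d/\varepsilon^2)}}\bigg)=Cd\,r_d(\varepsilon).$$

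Alternatively, the Cauchy–Schwarz inequality and (8) give $N\le\varepsilon^2+C\sqrt{N\,\mathbb EW^2}$. Thus $N\le C(\varepsilon^2+\mathbb EW^2)$. ∎

## D Proof of the upper bounds

**Proof of Theorem 5.1.** Consider two equivalent models, and put $\delta^2=\Theta_p^2(f)+\Theta_p^2(\tilde f)$. Lemma 4.1(a) gives $\mathbb EW\le\delta^2$, and also $\mathbb EW^2\le\delta^4$ if $p\ge4$. By Theorem 4.2, their source vectors satisfy

$$\min_\Pi\|\tilde S-\Pi S\|^2\le Cd\,r_d(\delta).\tag{9}$$

For $p\ge4$, the left-hand side is also at most $C(\delta^2+\delta^4)$.

If the infimum in the definition of $\hat S$ is positive, the selected model has $\delta\le3\Theta_p(f)$, and the claimed bounds on $\|\hat S-\Pi S\|$ follow.

If the infimum is zero, choose models of the data with $\Theta_p\le2^{-n}$. By (9), their source vectors form a Cauchy sequence in $L^2(f_*\mathbb P)$ once each is aligned with its predecessor by a signed permutation. Let $\hat S$ be the limit. Its coordinates have variance at least $c$, and the bounds pass to the limit.

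Finally, $1-|\operatorname{corr}(a,b)|\le1-\operatorname{corr}(a,b)^2\le\mathbb E(a\pm b)^2/\operatorname{Var}b$. Since $\operatorname{Var}S_j\ge c$, this gives the inequality for the MCC. ∎

The upper bounds in Theorem 5.2 follow from Theorem 5.1 and $\mathrm{MCC}\ge0$.

## E Proof of the lower bounds

Let $S$ be uniform on $(-\frac12,\frac12)^d$. The quantity $\sqrt{2d(1-\mathrm{MCC})}$ is the $L^2$ distance between standardized vectors, minimized over signed permutations. It therefore satisfies the triangle inequality. An estimator returns the same answer for equivalent models, so Lemma 4.1(b) gives

$$\mathcal R_p(\varepsilon)\ge\tfrac14\big(1-\mathrm{MCC}(u(S),S)\big)\tag{10}$$

for every smooth, bi-Lipschitz, volume-preserving diffeomorphism $u$ of the cube with $\mathbb E\,W(Du)^{p/2}\le\varepsilon^p$. We use two families of such maps.

### Radius-dependent rotations

These maps go back to Hyvärinen & Pajunen (1999). In each of $\lfloor d/2\rfloor$ coordinate planes, apply $z\mapsto\mathrm e^{i\vartheta(|z|)}z$. Here $\vartheta$ is smooth, constant on $[0,1/4]$, and zero beyond $1/3$.

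Up to rotations, the planar Jacobian is a shear with parameter $x=|z|\vartheta'(|z|)$. It contributes $2(\sqrt{4+x^2}-2)\le\min\{x^2/2,2|x|\}$ to $W$.

The cross-correlation matrix of $u(S)$ and $S$ is block diagonal. Each planar block has diagonal entries $1-6\int|z|^2(1-\cos\vartheta)\,dz$ and off-diagonal entries $\pm6\int|z|^2\sin\vartheta\,dz$. Since $6\int_{|z|<1/3}|z|^2dz<1/8$, the identity permutation is optimal. Hence

$$1-\mathrm{MCC}(u(S),S)\ge4\int|z|^2(1-\cos\vartheta)\,dz\ge c\,(1-\cos\vartheta(0)).$$

First take $\vartheta=\eta\vartheta_0$, with a fixed profile satisfying $\vartheta_0(0)=1$ and with $\eta=c\min\{1,\varepsilon/\sqrt d\}$. Then $W\le Cd\eta^2\le\varepsilon^2$ everywhere. By (10), for all $p$,

$$\mathcal R_p(\varepsilon)\ge c\min\{1,\varepsilon^2/d\}.\tag{11}$$

This completes part (c).

Next let $\vartheta$ fall from $\pi$ to $0$ on $[1/4,1/4+\eta]$, with $|\vartheta'|\le4/\eta$. Then $W\le Cd/\eta$, and $W$ vanishes outside a set of measure $Cd\eta$. For $p<2$, it follows that $\mathbb EW^{p/2}\to0$ as $\eta\to0$, while $1-\mathrm{MCC}\ge c$. This proves part (b).

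In this last example, the off-diagonal correlations tend to $0$, and the diagonal entries of the planar blocks tend to $1-3\pi/128$. So $u(S)$ stays a fixed distance away from all affine functions of $S$. Theorems 4.1 and 5.11 of [BS] would each make $S$ and $u(S)$ asymptotically affine in the same $d$-dimensional representation of the data, and hence in each other. This is the contradiction announced in Section 5.

### Sign flips on a small set

We need to rotate the whole square, including the part near its boundary.

**Lemma E.1.** *There is a smooth flow $(v_\vartheta)_{\vartheta\in\mathbb R}$ of area-preserving diffeomorphisms of $(-\frac12,\frac12)^2$ such that $v_\pi=-\mathrm{id}$ and the first derivatives in $(\vartheta,z)$ are bounded.*

*Proof.* It suffices to find a smooth, odd, area-preserving diffeomorphism $h$ from the open square onto an open disc, with $Dh$ bounded. Then $(Dh)^{-1}$ is bounded too, and $v_\vartheta=h^{-1}(\mathrm e^{i\vartheta}h)$ has the required properties.

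In polar coordinates, the square is $\{|z|^2/2<n(\phi)\}$, where $n(\phi)=1/(8\max\{\cos^2\phi,\sin^2\phi\})$. The function $n$ is at least $1/8$, $\pi$-periodic and $\frac12$-Lipschitz. Let $n_t(\phi)=\int n(\phi-ty)\beta(y)\,dy$, where $\beta$ is a smooth probability density supported in $[-1,1]$. Let $\chi$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. For $0<r<1$, set

$$Q(r,\phi)=r^2\Big[\tfrac18+\chi(r)\big(n_{(1-r)/4}(\phi)-\tfrac18\big)\Big].$$

Since $|\partial_tn_t|\le\frac12$, we have $\partial_rQ\ge r/4-r^2/8\ge r/8$. Also $Q\to n$ as $r\to1$. So the curves $|z|^2/2=Q(r,\phi)$ foliate the punctured square. Define

$$a(r)=\int_0^{2\pi}Q\,d\phi,\qquad\omega(r,\phi)=\frac{2\pi}{a'(r)}\int_0^\phi\partial_rQ,\qquad h\big(\sqrt{2Q}\,\mathrm e^{i\phi}\big)=\sqrt{a/\pi}\;\mathrm e^{i\omega}.$$

This is the identity near the origin and a diffeomorphism onto the disc of area one. It is odd because $Q$ is $\pi$-periodic. It preserves area because $dQ\wedge d\phi=da\wedge d\omega/(2\pi)$.

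The first derivatives of $Q$ are bounded. So is $\partial_r^2\int_0^\phi Q$ for $0\le\phi\le2\pi$, because a primitive of $n$ has a bounded second derivative. Away from the origin, $\partial_rQ$ and $a'$ are bounded below. Hence $Dh$ is bounded. ∎

**Proof of the lower bound in Theorem 5.2(a).** Let $0<t\le1/2$ and $m=\lceil8\log(1/t)\rceil$, and suppose that $m\le d/2$. Put $Y=S_1+\dots+S_m$, and choose $y_0$ with $\mathbb P(Y>y_0)=t$.

The law of $Y$ is log-concave, so $\Gamma(y)=-\log\mathbb P(Y>y)$ is convex. Hoeffding's inequality gives $\Gamma(m/4)\ge m/8$, whence $y_0\le m/4$. Requiring every summand to exceed $3/8$ gives $\Gamma(3m/8)\le m\log8$. By convexity, $\Gamma'(y_0)\le8\log8<17$. The density of $Y$ at $y_0$ is therefore less than $17t$.

Let $\vartheta$ rise smoothly from $0$ to $\pi$ on $[y_0-\eta,y_0]$, with $|\vartheta'|\le4/\eta$. Define $u$ by applying $v_{\vartheta(Y)}$ to $\lfloor d/4\rfloor$ disjoint pairs among the last $d-m$ coordinates, leaving all other coordinates fixed. This map preserves volume, and its inverse is obtained by replacing $\vartheta$ with $-\vartheta$.

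Outside the layer $\{y_0-\eta<Y<y_0\}$, the matrix $Du$ is orthogonal. Inside it, each of $Du$ and $(Du)^{-1}$ is a block diagonal matrix of bounded operator norm plus a rank-one matrix of norm at most $C\sqrt{dm}/\eta$. So $W\le C(d+\sqrt{dm}/\eta)$ there. For small $\eta$, the layer has probability at most $17t\eta$, and

$$\mathbb E\,W(Du)\le C_1t\sqrt{d\log(1/t)}.$$

As $\eta\to0$, each moved coordinate tends to $(1-2\cdot\mathbf 1\{Y>y_0\})S_i$. This variable has correlation $1-2t$ with $S_i$ and is uncorrelated with the other sources. At least $d/4$ coordinates are moved. Hence $1-\mathrm{MCC}(u(S),S)\ge t/4$ for small $\eta$.

Now put $x=\min\{1,\varepsilon^2/\sqrt d\}$, $L=\log(\mathrm e+1/x)$ and $t=c_1x/\sqrt L$. Then $\log(1/t)\le(2+\log(1/c_1))L$. For a sufficiently small constant $c_1\le1/2$, we get $\mathbb E\,W(Du)\le\varepsilon^2$.

The condition $m\le d/2$ holds if $L\le c_2d$, for a suitable constant $c_2$. In that case (10) gives $\mathcal R_2(\varepsilon)\ge cx/\sqrt L$. If $L>c_2d$, then $x/\sqrt L\le C\min\{1,\varepsilon^2/d\}$, and the same bound follows from (11). Finally,

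$$\min\{1,r_d(\varepsilon)\}\le C\big(\min\{1,\varepsilon^2/d\}+x/\sqrt L\big),$$

so this bound and (11) prove part (a). ∎

## F Extension to dependent sources

We use two results of Friesecke et al. (2002) for a bounded Lipschitz domain.

- *Truncation (Proposition A.1, with exponent one).* For $u\in W^{1,1}$ and $\ell>0$, there is $v$ with $|Dv|\le C\ell$ and $\ell\,|\{u\ne v\}|+\int|Du-Dv|\le C\int_{|Du|>\ell}|Du|$.
- *Rigidity (Theorem 3.1).* For $v\in W^{1,2}$, there is $Q\in\mathrm{SO}(d)$ with $\int|Dv-Q|^2\le C\int\operatorname{dist}^2(Dv,\mathrm{SO}(d))$.

The constants are uniform over our boxes. For truncation this follows by a linear change of variables, and for rigidity by covering the box with a bounded number of overlapping cubes. In this appendix, constants may depend on $d$ and $B$.

**Proof of Theorem 5.3.** Lemma 4.1(a) and the deduction in Appendix D do not use independence. It therefore suffices to prove

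$$\min_\Pi\|u(S)-\Pi S\|^2\le C\varepsilon^2,\qquad\varepsilon^2=\mathbb E\,W(Du),$$

for the map $u$ between two equivalent models. Both boxes are bounded, so we may assume that $\varepsilon$ is small. After a reflection, $\det Du>0$.

Where $|Du|>4d$, we have $|Du|\le2W$. Truncation at $\ell=4d$ gives a $C$-Lipschitz map $v$ with $|\{u\ne v\}|+\int|Du-Dv|\le C\varepsilon^2$. Almost everywhere on $\{u=v\}$, the matrix $Du=Dv$ is bounded, so $\operatorname{dist}^2(Dv,\mathrm{SO}(d))\le CW$ there. Rigidity now gives $Q\in\mathrm{SO}(d)$ with $\int|Dv-Q|^2\le C\varepsilon^2$.

Apply the $L^2$ Poincaré inequality to $v-Qs$, and the $L^1$ Poincaré inequality to $u-v$, whose oscillation is bounded by $C$. For some $b\in\mathbb R^d$ we obtain

$$\|u-Qs-b\|_{L^2(\Omega)}+\|u-Qs-b\|_{W^{1,1}(\Omega)}\le C\varepsilon.$$

Since $u$ is a homeomorphism between the open boxes, its boundary trace lies in $\partial\tilde\Omega$. By the trace inequality, a face $\Sigma$ of $\Omega$ with normal $e_j$ satisfies

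$$\int_\Sigma\operatorname{dist}(Qs+b,\partial\tilde\Omega)\le C\varepsilon.$$

On a part of $\Sigma$ of relative measure at least $1/(2d)$, the nearest face of $\tilde\Omega$ is one and the same. Say it lies in the hyperplane $\{y_i=y^*\}$. On this part, the integrand is at least $|(Qs+b)_i-y^*|$.

An affine function on $\Sigma$ whose gradient has length $g$ has modulus at least $cg$ outside a set of relative measure $1/(4d)$. Hence $\sum_{l\ne j}Q_{il}^2\le C\varepsilon^2$, so row $i$ of $Q$ is within $C\varepsilon$ of $\pm e_j$. For small $\varepsilon$, different $j$ give different rows. Thus $|Q-\Pi|\le C\varepsilon$ for a signed permutation matrix $\Pi$.

Since $S$ and $u(S)$ are centered, $\|u(S)-\Pi S\|\le\|u(S)-\Pi S-b\|\le C\varepsilon$. ∎
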